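\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\T{{\rm T}}
\def\k{{\bf k}}
\def\eps{\epsilon}
\def\gap{{\rm gap}}

\begin{document}
\title{R-superlinear convergence without regularity assumptions for
infinitely differentiable convex programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that smoothness alone is enough for superlinear convergence
in convex constrained optimization. We give a deterministic algorithm that
evaluates only function values and first derivatives. On every convex program
with $C^\infty$ data whose optimal set is nonempty and lies inside a known
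ball, it reduces the KKT residual below $\eps$ in $o(\ln(1/\eps))$
evaluations. No constraint qualification, strict complementarity, growth
condition or analyticity is assumed. Under Slater's condition, the result
extends to quasiconvex objectives. We also prove that, for deterministic
methods, neither the smoothness assumption nor the rate can be improved. For
$C^r$ data in $n$ variables, $r\ge 9$, the best asymptotic count is of order
$(n/r)\ln(1/\eps)$ when all derivatives are available. For $C^\infty$ data, no
prescribed superlinear rate can be guaranteed. The results count evaluations
and not arithmetic operations. They are asymptotic in $\eps$ for fixed $n$,
and the overhead of the main algorithm is doubly exponential in $n$.
\end{abstract}

\section{Introduction}

Fast local convergence is one of the main attractions of interior-point
methods for nonlinear optimization. It is usually derived from five
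assumptions: existence of a solution, smoothness, linear independence of the
active gradients, second-order sufficiency, and strict complementarity
\cite{ettz96}. Together they make the Jacobian of the KKT system nonsingular
at the solution. They are also the starting point of the arc-search algorithms
of Yamashita, Iida and Yang \cite{yiy} and of Yang \cite{yang}. These
algorithms exploit smoothness by searching along an ellipse, and they measure
progress by the KKT residual. A main point of \cite{yang} is to do so without
computing third derivatives, and its tests include a problem that violates the
five assumptions. Two questions arise. Does smoothness give fast convergence
when the last three assumptions fail? What is lost if the higher derivatives
exist but are never computed?

Much work has gone into removing some of these assumptions. Ralph and Wright
\cite{rw00} allow dependent constraints. Stoer, Wechs and Mizuno \cite{swm98}
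remove strict complementarity for linear complementarity problems. For
semidefinite optimization, a ramified parameter makes the central path
analytic \cite{bm23}, and superlinear methods have recently been built on this
idea \cite{mst26}. Nesterov and Tun\c{c}el \cite{nt14} and Charisopoulos and
Davis \cite{cd22} assume a sharp minimum. Gebken and Ulbrich \cite{gu26}
combine cutting planes with higher-order models under a growth condition of
finite order. Each of these results uses nondegeneracy, finite-order growth,
or algebraic structure. A $C^\infty$ convex program may have none of these.
Its objective may be flat to infinite order, and its central path may have
infinite variation \cite{ggk05}. For general smooth convex programs, barrier
methods have bounds that are powers of $1/\eps$ \cite{hh26,hy18}. In fixed
dimension $n\ge2$, the best bound known to us is the $O(n\ln(1/\eps))$ bound
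of cutting-plane methods \cite{ny83}, which is a linear rate.

In this paper, we answer the first question for convex programs and give
bounds for the second. All the programs considered have affine equalities,
concave inequalities, and a solution in a known ball. The precise assumptions
are in Section~\ref{sec:problem}.
\begin{itemize}
\item[(a)] One algorithm, which uses first derivatives and knows nothing about
the smoothness of the data, needs $o(\ln(1/\eps))$ evaluations on every
$C^\infty$ convex program whose optimal set lies inside the ball. KKT
multipliers need not exist. Under Slater's condition, the objective may be
quasiconvex (Theorem~\ref{thm:main}).
\item[(b)] No finite order of smoothness is enough for any deterministic
method, and no prescribed superlinear rate holds on the class $C^\infty$
(Theorem~\ref{thm:lower}).
\item[(c)] For $C^r$ data with $r\ge9$, the optimal deterministic asymptotic
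count with all derivatives is $(n/r)\ln(1/\eps)$, up to absolute constants
(Theorems~\ref{thm:lower} and \ref{thm:high}).
\item[(d)] Our method also solves nonlinear equations under the Minty
condition. For these, omitting the higher derivatives has a provable cost. In
the plane, the optimal coefficient of $\ln(1/\eps)$ for deterministic methods
of any fixed order is $r^{-1/2}$, up to a factor of order $\ln r$, whereas all
derivatives give $O(1/r)$ (Theorem~\ref{thm:fixed} and
Remark~\ref{rem:plane}).
\end{itemize}

The algorithm computes points near a regularized central path, but it does not
take Newton or arc steps. It cuts an ellipsoid until one axis is short,
replaces the data along that axis by interpolating polynomials, and continues
in the remaining directions. Several ingredients are borrowed. In one
variable, combining bisection with interpolation is classical; see the survey
\cite{nr93}. Thin directions receive special treatment in \cite{lv16,len83}.
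Ellipsoid methods under the Minty condition are studied in \cite{afsz25}, and
the use of a model on a small ball resembles the ball oracle of \cite{ball20}.
The new ingredient is to eliminate successive directions with different
widths and different degrees, chosen so that every stage is cheap. We make no
claim of practical efficiency.

Section~\ref{sec:problem} states the problem and reduces it to an equation.
Section~\ref{sec:algorithm} describes the algorithms, and
Section~\ref{sec:convergence} proves their convergence.
Section~\ref{sec:hard} constructs the hard problems behind the lower bounds.
Conclusions are drawn in Section~\ref{sec:conclusions}.

\section{Problem description}\label{sec:problem}

We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball of
$\R^n$, $D$ for the ball $5\sqrt n\,B$, and $e$ for a vector of ones. As in
\cite{yang}, we consider
\begin{equation}\label{NP}
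\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge0,
\end{equation}
where $f:\R^n\to\R$, $h:\R^n\to\R^m$, $g:\R^n\to\R^p$, and $m,p\ge0$. The
columns of $\nabla h$ and $\nabla g$ are the gradients of the components. For
$v=(x,y,w,s,z)$ and $Z={\rm diag}(z)$, the KKT residual is
\[
\k(v)=\big(\nabla f(x)-\nabla h(x)y-\nabla g(x)w,\ \ h(x),\ \ g(x)-s,\ \ w-z,
\ \ Zs\big).
\]
We seek $v$ with $(w,s,z)>0$ and a small merit function
$\phi(v)=\|\k(v)\|^2$. One \emph{evaluation} at $x$ returns
\[
c(x)=\big(\nabla f(x),h(x),\nabla h(x),g(x),\nabla g(x)\big),
\]
regarded as one vector. Arithmetic is exact, and $x$ need not be feasible.

After an affine change of variables, the known ball is $B$. We assume (H1) and
one of (H2), (H3).
\begin{itemize}
\item[(H1)] The data are $C^2$, $h$ is affine, and each $g_i$ is concave.
\item[(H2)] $f$ is convex, and the optimal set of (\ref{NP}) is nonempty and
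lies in the interior of $B$.
\item[(H3)] Some point satisfies $h=0$ and $g>0$, and there is a feasible
$x^\circ\in B$ with $\nabla f(x)^\T(x-x^\circ)\ge0$ for all feasible $x$.
\end{itemize}
The inequality in (H3) is the Minty condition. It holds, for example, when $f$
is quasiconvex on the feasible set and $x^\circ$ is a minimizer.

We reduce the KKT system to an equation in $x$ by a penalty-barrier device in
the tradition of \cite{fm68}. For $\mu\in(0,1]$ and $t\in\R$, let
\[
s_\mu(t)=\frac{\sqrt{t^2+4\mu^2}+t}{2},\qquad
w_\mu(t)=\frac{\sqrt{t^2+4\mu^2}-t}{2\mu}.
\]
Both are positive, and
\begin{equation}\label{sw}
s_\mu w_\mu=\mu,\qquad t-s_\mu=-\mu w_\mu,\qquad
\max\{-t,0\}\le\mu w_\mu\le|t|+\mu,\qquad -1\le\mu w_\mu'\le0 .
\end{equation}
Define $v_\mu(x)$ by $y=-h(x)/\mu$, $s_i=s_\mu(g_i(x))$ and
$w_i=z_i=w_\mu(g_i(x))$. Then $Zs=\mu e$. Put
\[
F_\mu(x)=\nabla f(x)-\nabla h(x)y-\nabla g(x)w,\qquad
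\varrho_\mu(x)=\big(\|h(x)\|^2+\mu^2\|w\|^2\big)^{1/2}.
\]
It follows that
\begin{equation}\label{phi}
\phi(v_\mu(x))=\|F_\mu(x)\|^2+\varrho_\mu(x)^2+p\mu^2 .
\end{equation}
Note that $F_\mu(x)=\Psi_\mu(c(x))$ for an explicit continuous map $\Psi_\mu$.

We now name the two properties of a map $F=\Psi\circ c:\R^n\to\R^n$ that the
analysis will use. They involve a tolerance $\eps$ and a constant
$\Gamma\ge1$.
\begin{itemize}
\item[(M)] There is $x^*\in B$ such that $F(x)^\T(x-x^*)\ge-\eps^3$ for all
$x\in D$.
\item[(L)] $\|\Psi(c')-\Psi(c(x))\|\le\Gamma\|c'-c(x)\|_\infty$ whenever
$x\in D$ and $\|c'-c(x)\|_\infty\le1$.
\end{itemize}

\begin{proposition}\label{prop:reduction}
Assume (H1) and either (H2) or (H3). There are constants $C_1\ge1$ and
$\eps_0>0$, depending on the problem, such that the following hold for
$\eps\le\eps_0$ and $\mu=\eps^4$.
\begin{itemize}
\item[(i)] $F_\mu$ satisfies (M), and (L) with $\Gamma=C_1\eps^{-4}$.
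\item[(ii)] If $x\in D$ and $\|F_\mu(x)\|\le\eps$, then
$\|\k(v_\mu(x))\|\le2\eps$. Under (H2), also $f(x)\le f^*+8\sqrt n\,\eps$,
where $f^*$ is the optimal value.
\end{itemize}
\end{proposition}

\begin{proof}
Property (L) follows from the last two bounds in (\ref{sw}), because $c(D)$ is
bounded. Under (H2), let $x^\circ$ be an optimal solution. In both cases
$x^\circ$ is feasible and lies in $B$. Concavity and (\ref{sw}) give
\[
-w_i\nabla g_i(x)^\T(x-x^\circ)\ge w_i\big(g_i(x^\circ)-g_i(x)\big)
\ge-w_ig_i(x)=\mu w_i^2-\mu .
\]
Since $\nabla h(x)^\T(x-x^\circ)=h(x)$, we obtain
\begin{equation}\label{basic}
F_\mu(x)^\T(x-x^\circ)\ge\nabla f(x)^\T(x-x^\circ)
+\varrho_\mu(x)^2/\mu-p\mu .
\end{equation}
If $x\in D$ and $\|F_\mu(x)\|\le\eps$, then (\ref{basic}) gives
$\varrho_\mu(x)^2=O(\eps^4)$, and (\ref{phi}) gives the first claim of (ii).
Under (H2), (\ref{basic}) also gives
$f(x)-f^*\le(5\sqrt n+1)\eps+p\eps^4$. This proves (ii).

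It remains to prove (M). Let $\vartheta(x)$ be the norm of
$(h(x),\min\{g(x),0\})$. By (\ref{sw}), $\vartheta\le\varrho_\mu$.

Assume (H2). Then $F_\mu$ is the gradient of
$P_\mu=f+\|h\|^2/(2\mu)+\sum_i\psi(g_i)$, where $\psi'=-w_\mu$. The function
$\psi$ is convex and decreasing, so $P_\mu$ is convex. On the unit sphere, the
continuous function $\max\{f-f^*,\vartheta\}$ is positive, hence bounded away
from zero. The right-hand side of (\ref{basic}) is at least
$f-f^*+\vartheta^2/\mu-p\mu$, so it is positive on the sphere for all small
$\mu$. A minimizer $x^*$ of $P_\mu$ over $B$ satisfies
$F_\mu(x^*)^\T(x^*-x^\circ)\le0$, and therefore lies in the interior of $B$.
Thus $F_\mu(x^*)=0$, and (M) follows from the monotonicity of $F_\mu$.

Assume (H3), and let $x\in D$. Its projection $x'$ on $\{h=0\}$ satisfies
$\|x-x'\|=O(\vartheta(x))$, so $g(x')\ge-O(\vartheta(x))e$. By concavity,
moving a fraction $O(\vartheta(x))$ of the way from $x'$ to the Slater point
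gives a feasible point. The function $\nabla f(x)^\T(x-x^\circ)$ is Lipschitz
on bounded sets and nonnegative on the feasible set. Hence it is at least
$-C\varrho_\mu(x)$ on $D$, with $C$ independent of $\mu$. The right-hand side
of (\ref{basic}) is then at least $-(C^2/4+p)\mu$. This gives (M) with
$x^*=x^\circ$ for small $\eps$.
\end{proof}

\section{The section-search algorithm}\label{sec:algorithm}

We first describe how to find $x$ with $\|F(x)\|\le\eps$, where
$F=\Psi\circ c$ and $\Psi$ is known and continuous. Write $L=\ln(1/\eps)$. On
an interval of length $\eps^{8/d}$, interpolation at $d$ points reproduces a
smooth function with error $O(\eps^8)$. Cutting planes confine the solution to
a slab of this width in about $L/d$ steps. After that, the short direction can
be handled by interpolation, at the price of $d$ evaluations per cut.

If the next direction were shortened to the same width, the cost would be
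about $d\cdot L/d$, and nothing would be gained. We therefore shorten it much
less, and use a higher degree for it. Fix an integer $R\ge16$ and
$\eps\in(0,1/(32n)]$, and let
\begin{equation}\label{degrees}
d_j=R^{2^{j-1}},\qquad\delta_j=\eps^{8/d_j},\qquad j=1,\dots,n+1 .
\end{equation}
These numbers satisfy
\begin{equation}\label{product}
d_1\cdots d_j=d_{j+1}/R,\qquad
\sqrt\eps\le\delta_1\le\dots\le\delta_n<1 .
\end{equation}

In stage $j\in\{0,\dots,n\}$, the algorithm has orthonormal vectors
$u_1,\dots,u_j$ and numbers $t_1,\dots,t_j$. Let $V_j$ be the orthogonal
complement of these vectors, and let $P_j$ be the orthogonal projection on
$V_j$. The \emph{section} over $\xi\in V_j$ is the $j$-dimensional box
\[
S(\xi)=\Big\{\xi+\sum_{i=1}^j\tau_iu_i:\ |\tau_i-t_i|\le2\delta_i,\
i=1,\dots,j\Big\}.
\]
We evaluate $c$ on the product grid that has $d_i$ Chebyshev nodes in the
variable $\tau_i$. Let $\tilde c$ be the tensor-product polynomial
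interpolant, and let $\tilde F=\Psi\circ\tilde c$. For $j=0$, the section and
the grid are the single point $\xi$.

For a compact convex set $S$ and a continuous map $G:S\to\R^n$, define
\[
\gap_S(G,x)=\max_{u\in S}G(x)^\T(x-u),\qquad x\in S .
\]
This function is continuous. It vanishes at a fixed point of
$x\mapsto{\rm proj}_S(x-G(x))$, which exists by Brouwer's theorem. Hence a
point with $\gap_S(\tilde F,x)\le\eps^3/2$ can be found by a finite grid
search on the model, with no further evaluations.

The directions in $V_j$ are treated by the standard shallow-cut update of the
ellipsoid method \cite{gls88,ny83}. We include its short proof.

\begin{lemma}\label{lem:cut}
Let $E$ be an ellipsoid with center $\xi$ in a Euclidean space of dimension
between $1$ and $n$. Let $a\ne0$ be a vector of that space, and put
$\|a\|_E=\max_{x\in E}a^\T(x-\xi)$. Then
$\{x\in E:a^\T(x-\xi)\le\|a\|_E/(4n)\}$ lies in an explicit ellipsoid $E_a$
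with ${\rm vol}(E_a)\le\exp(-1/(11n))\,{\rm vol}(E)$.
\end{lemma}

\begin{proof}
Choose affine coordinates in which $E$ is the unit ball and the cut is
$x_1\le\beta=1/(4n)$. With $\lambda=1/(2n)$, the cut set lies in
$E_a=\{x:\|x\|^2+\lambda(x_1+1)(x_1-\beta)\le1\}$. Completing the square shows
that the squared ratio of the volumes is at most
\[
\frac{(1+\lambda\beta+\lambda^2/4)^n}{1+\lambda}
\le\exp\Big(\frac3{16n}-\frac3{8n}\Big)\le\exp\Big(-\frac2{11n}\Big).\qedhere
\]
\end{proof}

\begin{algorithm}\label{alg:inner}{\bf (Section search)}
Parameters: $\eps\in(0,1/(32n)]$ and an integer $R\ge16$. Set $j=0$.
\begin{enumerate}
\item Let $E$ be the unit ball of $V_j$.
\item Let $\xi$ be the center of $E$. If $j<n$ and the shortest semi-axis of
$E$ has length at most $\delta_{j+1}$, let $u_{j+1}$ be its unit direction,
set $t_{j+1}=u_{j+1}^\T\xi$, increase $j$ by one, and go to Step 1.
\item If $\|\xi\|>1$, replace $E$ by $E_a$ with $a=\xi$, and go to Step 2.
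\item Construct $\tilde F$ on $S=S(\xi)$. Find $\bar x\in S$ with
$\gap_S(\tilde F,\bar x)\le\eps^3/2$.
\item Evaluate $c(\bar x)$. If $\|F(\bar x)\|\le\eps$, stop with success and
return $\bar x$.
\item If $\gap_S(F,\bar x)>\eps^3$, stop with failure.
\item Set $a=P_jF(\bar x)$. If $a=0$, stop with failure. Otherwise replace $E$
by $E_a$, and go to Step 2.
\end{enumerate}
\end{algorithm}

A larger $R$ reduces the leading term of the cost, but it requires more
smoothness. Since success can be checked, we try the values of $R$ in
decreasing order.

\begin{algorithm}\label{alg:outer}{\bf (Algorithm for problem (\ref{NP}))}
For $l=1,2,\dots$ do the following.
\begin{enumerate}
\item Set $L_l=2^l$, $\eps_l=\exp(-L_l)$, and $\mu=\eps_l^4$.
\item Call $R$ admissible if it is a power of two, $R\ge16$, and
$R^{2^n+1}\le L_l$. Run Algorithm~\ref{alg:inner} on $F_\mu$ with tolerance
$\eps_l$ for the admissible values of $R$, in decreasing order, until one run
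succeeds or none is left.
\item If a run has returned $\bar x$, output $v_\mu(\bar x)$.
\end{enumerate}
\end{algorithm}

If an admissible $R$ exists, then $\eps_l\le1/(32n)$, so Step 2 is well
defined.

\begin{remark}
Algorithm~\ref{alg:outer} uses no Lipschitz constant and no order of
smoothness. It can be interleaved with a practical method, such as that of
\cite{yang}, by alternating their evaluations. The combination keeps the
guarantees of both, and each evaluation count at most doubles.
\end{remark}

\section{Convergence analysis}\label{sec:convergence}

We first bound the cost of one run. This bound needs no assumption on $c$.

\begin{lemma}\label{lem:cost}
Algorithm~\ref{alg:inner} stops after at most $176n^3L/R+R^{2^n}$ evaluations.
\end{lemma}

\begin{proof}
Before each cut in a stage $j<n$, all semi-axes of $E$ exceed $\delta_{j+1}$.
The volume of $E$ therefore exceeds $\delta_{j+1}^n$ times its initial value.
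By Lemma~\ref{lem:cut}, the stage makes at most
\[
1+11n^2\ln(1/\delta_{j+1})=1+88n^2L/d_{j+1}
\]
passes through Steps 3--7. Stage $n$ makes one pass, since $P_n=0$. By
(\ref{product}), a pass in stage $j$ uses at most
$d_1\cdots d_j+1\le2d_{j+1}/R$ evaluations. The total is at most
\[
\frac{176n^3L}{R}+\frac2R\sum_{j=1}^{n+1}d_j
\le\frac{176n^3L}R+d_{n+1}.\qedhere
\]
\end{proof}

The next lemma shows that the cuts never lose $x^*$. It uses the fact that a
section is twice as wide as the slabs known to contain $x^*$.

\begin{lemma}\label{lem:invariant}
Assume (M). Then all sections used by Algorithm~\ref{alg:inner} lie in $D$,
and the algorithm does not fail in Step 7.
\end{lemma}

\begin{proof}
We prove by induction that, throughout stage $j$,
\begin{equation}\label{inv}
P_jx^*\in E,\qquad|u_i^\T x^*-t_i|\le\delta_i\quad(i\le j).
\end{equation}
Steps 1 and 2 preserve (\ref{inv}). So does Step 3, because
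$\xi^\T(P_jx^*-\xi)<0$ when $\|\xi\|>1$. In Step 4 we have $\|\xi\|\le1$ and
$|t_i|\le2$. Hence $\|x\|^2\le1+16n$ on $S$, and $S\subset D$.

Suppose that Step 7 is reached. Write $F(\bar x)=a+b$, where $b$ is orthogonal
to $V_j$. By (\ref{inv}) and $\sqrt\eps\le\delta_i$, the point
\[
u=\xi+(x^*-P_jx^*)-\sqrt\eps\,b/\|b\|
\]
belongs to $S$; the last term is omitted if $b=0$. Since Step 6 was passed,
\[
\eps^3\ge F(\bar x)^\T(\bar x-u)
=F(\bar x)^\T(\bar x-x^*)+a^\T(P_jx^*-\xi)+\sqrt\eps\,\|b\| .
\]
Together with (M), this gives
\begin{equation}\label{key}
a^\T(P_jx^*-\xi)+\sqrt\eps\,\|b\|\le2\eps^3 .
\end{equation}
Now $\|P_jx^*-\xi\|\le2$ and $\|a\|+\|b\|>\eps$. Therefore
$\eps^{3/2}<3\|a\|+2\eps^3$, and so $\|a\|>\eps^{3/2}/4$. In particular,
$a\ne0$ and $j<n$. All semi-axes of $E$ exceed $\sqrt\eps$. Using (\ref{key})
again, and $\eps\le1/(32n)$, we get
\[
a^\T(P_jx^*-\xi)\le2\eps^3\le8\eps^{3/2}\|a\|
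\le\frac{\sqrt\eps\,\|a\|}{4n}\le\frac{\|a\|_E}{4n}.
\]
By Lemma~\ref{lem:cut}, $P_jx^*\in E_a$. This completes the induction.
\end{proof}

Smoothness enters only through the interpolation error. When $c$ is $C^i$, let
$M_i$ be the largest absolute value on $D$ of an $i$th derivative of a
component of $c$ along a unit direction. Define
\[
K_R=1+2\sum_{i=1}^n\frac{d_iM_{d_i}}{d_i!}.
\]
This number does not depend on $\eps$.

\begin{lemma}\label{lem:interp}
If $c$ is $C^{d_n}$ and $S(\xi)\subset D$, then
$\|c-\tilde c\|_\infty\le K_R\eps^8$ on $S(\xi)$.
\end{lemma}

\begin{proof}
We use two standard facts about interpolation at $d$ Chebyshev nodes
\cite{rivlin}. Its operator norm for the maximum norm is at most
$1+(2/\pi)\ln d\le d$. On an interval of half-length $\rho$, its error is at
most $2(\rho/2)^d/d!$ times the maximum modulus of the $d$th derivative.

Let $I_i$ denote interpolation in $\tau_i$, and let $I$ be the identity. Since
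$\delta_i^{d_i}=\eps^8$, we have
$\|(I-I_i)c\|_\infty\le2M_{d_i}\eps^8/d_i!$. The claim follows from
\[
I-I_1\cdots I_j=\sum_{i=1}^jI_1\cdots I_{i-1}(I-I_i)
\]
and $d_1\cdots d_{i-1}\le d_i$.
\end{proof}

These lemmas give a nonasymptotic result for equations.

\begin{theorem}\label{thm:equation}
Let $R\ge16$ be an integer and $0<\eps\le1/(32n)$. Assume that $c$ is
$C^{d_n}$, that (M) and (L) hold, and that $20\sqrt n\,\Gamma K_R\eps^5\le1$.
Then Algorithm~\ref{alg:inner} returns $\bar x\in D$ with
$\|F(\bar x)\|\le\eps$ after at most
\[
\frac{176n^3}{R}\ln\frac1\eps+R^{2^n}
\]
evaluations.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:cost} and \ref{lem:invariant}, it suffices to exclude
failure in Step 6. We have $K_R\eps^8\le1$, so (L) and Lemma~\ref{lem:interp}
give $\|F-\tilde F\|\le\Gamma K_R\eps^8$ on $S$. The diameter of $D$ is
$10\sqrt n$. Hence
$\gap_S(F,\bar x)\le\eps^3/2+10\sqrt n\,\Gamma K_R\eps^8\le\eps^3$.
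\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume (H1) and either (H2) or (H3). In each case below, for all sufficiently
small $\eps$, Algorithm~\ref{alg:outer} outputs within $N(\eps)$ evaluations a
point $v$ with
\[
(w,s,z)>0,\qquad\|\k(v)\|\le\eps .
\]
Under (H2), this point also satisfies $f(x)\le f^*+4\sqrt n\,\eps$.
\begin{itemize}
\item[(i)] If the data are $C^\infty$, then $N(\eps)=o(\ln(1/\eps))$.
Consequently, the smallest merit value $\phi_N$ output within $N$ evaluations
satisfies $\phi_N^{1/N}\to0$; that is, it converges R-superlinearly.
\item[(ii)] If the data are $C^r$ with $r\ge1+16^{2^{n-1}}$, then
\[
\limsup_{\eps\to0}\frac{N(\eps)}{\ln(1/\eps)}\le3000\,n^3\,(r-1)^{-2^{1-n}} .
\]
\item[(iii)] If the data are of Gevrey class, so that
$M_i\le A^{i+1}(i!)^\sigma$ for some $A,\sigma\ge1$ and all $i$, then
$N(\eps)=O\big((\ln(1/\eps))^{1-1/(2^n+1)}\big)$.
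\end{itemize}
\end{theorem}

\begin{proof}
For large $l$, Proposition~\ref{prop:reduction} applies with tolerance
$\eps_l$. By Lemma~\ref{lem:invariant}, any successful run at level $l$ then
returns a point of $D$, whatever its value of $R$. So any output at such a
level has the required properties as soon as $2\eps_l\le\eps$. The first level
with $2\eps_l\le\eps$ has $L_l\le2\ln(2/\eps)$.

Fix a power of two $R_0\ge16$ such that $c$ is of class $C^d$ with
$d=R_0^{2^{n-1}}$. For $R=R_0$ and $\Gamma=C_1\eps_l^{-4}$, the inequality
assumed in Theorem~\ref{thm:equation} reads
\begin{equation}\label{small}
20\sqrt n\,C_1K_{R_0}\,\eps_l\le1 .
\end{equation}
For all large $l$, it holds and $R_0$ is admissible. Level $l$ then produces
an output, and it tries only values $R\ge R_0$. An admissible $R$ satisfies
$R^{2^n}\le L_l/R$, so its run costs at most $177n^3L_l/R$ evaluations.
Summing over the powers of two gives at most $354n^3L_l/R_0$ for the level.
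The finitely many earlier levels have finite cost by Lemma~\ref{lem:cost}.
Summing over $l$, we obtain
\begin{equation}\label{total}
N(\eps)\le\frac{1416\,n^3}{R_0}\ln\frac2\eps+C ,
\end{equation}
where $C$ depends on $R_0$ and on the problem, but not on $\eps$.

In case (i), (\ref{total}) holds for every $R_0$, while the algorithm does not
depend on $R_0$. Hence $N(\eps)=o(\ln(1/\eps))$. For every $\gamma>0$, it
follows that $\phi_N\le\exp(-2\gamma N)$ for all large $N$.

In case (ii), $c$ is $C^{r-1}$. The largest permitted $R_0$ exceeds
$(r-1)^{2^{1-n}}/2$, and (\ref{total}) gives the claim.

In case (iii), let $R$ be the largest admissible value at level $l$. Then
$d_n\le\sqrt{L_l}$, so $\ln K_R=O(d_n\ln d_n)=o(L_l)$. Thus (\ref{small})
holds with $R$ in place of $R_0$ for large $l$, and the first run succeeds.
Since $R>L_l^{1/(2^n+1)}/2$, it costs at most $354n^3L_l^{1-1/(2^n+1)}$
evaluations. Summing over $l$ completes the proof.
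\end{proof}

\begin{remark}
Under (H3), the proof never uses that $\nabla f$ is a gradient. The theorem
therefore also holds for variational inequalities whose map is as smooth as
$\nabla f$ and satisfies the Minty condition, under the same assumptions on
the constraints. This includes monotone maps with a solution in $B$.
\end{remark}

\section{Hard problems}\label{sec:hard}

\subsection{The smoothness assumption and the rate are sharp}

We consider unconstrained problems, for which $\|\k(v)\|=\|\nabla f(x)\|$. A
\emph{local method} is a deterministic rule that selects evaluation points
$x^1,x^2,\dots$ and receives at each of them the germ of $f$, hence all its
derivatives. We count its outputs among its evaluation points. The following
proof combines the nested boxes of \cite{ny83} with the staggered affine
pieces of \cite{gn15}. We smooth each box on its own scale.

\begin{theorem}\label{thm:lower}
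Fix $n$ and a local method. In each case below, there is a convex function
$f:\R^n\to\R$ of the stated kind with a unique minimizer $x^*$, which lies in
the interior of $B$.
\begin{itemize}
\item[(i)] Given an integer $r\ge2$, $f$ is $C^r$ and
$\|\nabla f(x^N)\|\ge8^{-rN/n}/(3\sqrt n)$ for all $N$.
\item[(ii)] Given a sequence $\omega_N\to\infty$, $f$ is $C^\infty$ and
$\|\nabla f(x^N)\|\ge\exp(-N\omega_N)$ for all large $N$.
\end{itemize}
In both cases, $\|x^N-x^*\|\ge8^{-N/n}/(3\sqrt n)$ for all $N$.
\end{theorem}

\begin{proof}
Let $q_1,q_2,\dots\ge1$ be numbers to be chosen later. Put
\[
\rho_l=8^{-l}/(2\sqrt n),\qquad\lambda_l=8^{-(q_1+\dots+q_l)},\qquad\xi^0=0 .
\]
Divide the evaluations into rounds $l=0,1,\dots$ of $n$ evaluations each.

Let $x$ be the $j$th point of round $l$. Among the indices not yet used in
this round, choose $i$ to maximize $|x_i-\xi^l_i|$. Set
$\xi_i^{l+1}=\xi^l_i\pm\rho_l$, with the sign chosen so that
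$|x_i-\xi_i^{l+1}|=|x_i-\xi_i^l|+\rho_l$. Introduce the two affine
\emph{pieces}
\[
x'\mapsto\lambda_l\Big[\pm(x'_i-\xi_i^{l+1})
-\rho_l\Big(\frac14+\frac{j-1+\theta}{8n}\Big)\Big].
\]
Each piece has its own random variable $\theta$. These variables are
independent, with a common $C^\infty$ density supported in $[1/4,3/4]$. Answer
with the germ at $x$ of the expected maximum of the pieces introduced so far.
This answer is not random. Finally, let $f$ be the expected supremum of all
the pieces, and let $x^*=\lim\xi^l$. Then $\|x^*\|\le4/7$.

Write $u=\|x-x^*\|_\infty$, and let $H_l(x)$ be the maximum of the pieces of
round $l$. Since $\|x^*-\xi^{l+1}\|_\infty\le\rho_l/7$, we have, for all $x$
and all values of the random variables,
\begin{equation}\label{H}
\lambda_l(u-4\rho_l/7)\le H_l(x)\le\lambda_l(u-3\rho_l/28).
\end{equation}
Thus $f$ is finite and convex, $f(x^*)=0$, and $f>0$ elsewhere. Moreover,
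\begin{equation}\label{dom}
u\ge6\rho_l/7\quad\Longrightarrow\quad
H_l(x)\ge\lambda_lu/3\ \text{ and }\ \sup_{l'>l}H_{l'}(x)\le\lambda_lu/8 .
\end{equation}

\emph{The answers are correct.} The $j$th point $x$ of round $l$ satisfies
$\|x-\xi^{l+1}\|_\infty\ge\rho_l$, so $u\ge6\rho_l/7$. By the choice of $i$,
the later pieces of round $l$ lie at least $\lambda_l\rho_l/(16n)$ below one
of the two new pieces at $x$. By (\ref{dom}), the pieces of later rounds also
lie below the maximum by a fixed margin. All slopes are at most one, so these
comparisons persist near $x$. Hence the answer was the germ of $f$.

\emph{Smoothness.} Let $x\ne x^*$, and let $l$ be the first index with
$u\ge6\rho_l/7$. For $l'\le l-2$, we have $u<6\rho_{l-1}/7\le3\rho_{l'}/28$,
so $H_{l'}<0$ near $x$. By (\ref{dom}), only rounds $l-1$ and $l$ matter near
$x$. There, $f$ is the composition of an affine map with a mollified maximum
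of at most $4n$ variables. In particular, $f$ is $C^\infty$ away from $x^*$.
For $l\ge1$, the slopes are at most $\lambda_{l-1}$, and the mollifier has
scale at least $\lambda_l\rho_l/(8n)$ in each variable. Since the maximum is
Lipschitz, the derivatives of $f$ of order $i\ge1$ at $x$ are bounded by
\begin{equation}\label{der}
C(n,i)\,\lambda_{l-1}^i(\lambda_l\rho_l)^{1-i}
=C(n,i)\,8^{iq_l}\lambda_l\rho_l^{1-i}.
\end{equation}
If this bound tends to zero as $l\to\infty$ for $i=1,\dots,r$, then the mean
value theorem shows that $f$ is $C^r$ at $x^*$ as well.

\emph{The rate.} The point $x^N$ belongs to round $l=\lfloor(N-1)/n\rfloor$.
The inequality $u\ge6\rho_l/7$ gives the claim about $\|x^N-x^*\|$. Convexity
and (\ref{dom}) give $\sqrt n\,u\,\|\nabla f(x^N)\|\ge f(x^N)\ge\lambda_lu/3$,
so
\[
\|\nabla f(x^N)\|\ge\lambda_l/(3\sqrt n).
\]
For (i), take $q_l=r$. Then (\ref{der}) is $O(8^{-l(r+1-i)})$, as required.
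For (ii), take $q_l=\max\{1,\min\{l,\inf_{N\ge l}\omega_N/3\}\}$. This
sequence is nondecreasing, tends to infinity, and satisfies $q_l\le l$. Hence
(\ref{der}) tends to zero for every $i$. For large $N$, we have
$\lambda_l\ge8^{-lq_l}\ge2^{-N\omega_N}$, which proves (ii).
\end{proof}

Thus $C^\infty$ cannot be replaced by any $C^r$ in Theorem~\ref{thm:main}(i).
Its rate cannot be made more explicit, and the residual cannot be replaced by
the distance to the solution. We next show that the bound in
Theorem~\ref{thm:lower}(i) has the right order in both $n$ and $r$.

\begin{theorem}\label{thm:high}
Assume (H1) and either (H2) or (H3), and let the data be $C^r$ with $r\ge9$.
There is a deterministic method that evaluates derivatives of order at most
$r$ and outputs $v$ with $(w,s,z)>0$ and $\|\k(v)\|\le\eps$ within $N(\eps)$
evaluations, where
\[
\limsup_{\eps\to0}\frac{N(\eps)}{\ln(1/\eps)}\le\frac{160\,n}{r}.
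\]
For every local method, there is a $C^r$ convex problem satisfying (H1) and
(H2) on which the corresponding lower limit is at least $n/(r\ln8)$.
\end{theorem}

\begin{proof}
The last claim follows from Theorem~\ref{thm:lower}(i). For the first, fix a
small tolerance $\eps$, and let $F=F_\mu$ with $\mu=\eps^4$. Put
$\delta=\eps^{8/(r-1)}\ge\eps$, and start with $Q=2B$.

In each pass, let $\xi$ be the centroid of $Q$, and let
$S=\xi+\delta B\subset D$. The Taylor polynomial $\tilde c$ of $c$ at $\xi$ of
degree $r-2$ has error $O(\eps^8)$ on $S$. Choose $\bar x\in S$ with
$\gap_S(\Psi_\mu\circ\tilde c,\bar x)\le\eps^3/2$. By (L),
$\gap_S(F,\bar x)\le\eps^3$ for small $\eps$. Evaluate $a=F(\bar x)$, and stop
if $\|a\|\le\eps$. Otherwise, testing the gap with $\xi-\delta a/\|a\|$ and
using (M) gives
\[
a^\T(x^*-\xi)\le2\eps^3-\delta\|a\|\le-\delta\|a\|/2 .
\]
Replace $Q$ by $\{x\in Q:a^\T(x-\xi)\le0\}$. This set still contains
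$x^*+(\delta/2)B$.

By Gr\"unbaum's theorem \cite{gr60}, a half-space whose boundary passes
through the centroid of a convex body contains at most the fraction
$1-\exp(-1)$ of its volume. Hence there are at most
$2.2\,n\ln(4/\delta)\le20nL/r+4n$ cuts, and at most $40nL/r+10n$ evaluations.
Run this procedure, with that limit on its cost, for $\eps_l=\exp(-2^l)$,
$l=1,2,\dots$, and output $v_\mu(\bar x)$ after each success. The claim
follows from Proposition~\ref{prop:reduction}(ii) and the summation used for
(\ref{total}).
\end{proof}

\subsection{The cost of omitting higher derivatives}

The exponent of $r$ in Theorem~\ref{thm:main}(ii) depends on $n$, while the
one in Theorem~\ref{thm:high} does not. For equations, we can show that such a
difference is unavoidable. Let $\mathcal F_r$ be the class of $C^r$ maps
$F:\R^n\to\R^n$ with two properties. All partial derivatives of order at most
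$r$ are bounded by one on $D$, and some $x^*\in B$ satisfies
$F(x)^\T(x-x^*)\ge0$ on $D$. The \emph{$q$-jet} of $F$ at a point consists of
its value and its derivatives of order at most $q$.

\begin{theorem}\label{thm:fixed}
For $n\ge2$ and $q\ge0$, there is $c_{n,q}>0$ with the following property. Let
$r\ge2$, and let $\eps$ be sufficiently small in terms of $n,q,r$. For every
deterministic method that evaluates $q$-jets at points of $D$, there is
$F\in\mathcal F_r$ such that $\|F(x^N)\|>\eps$ for all
\[
N\le\frac{c_{n,q}}{r^{1/n}\ln r}\,\ln\frac1\eps .
\]
\end{theorem}

\begin{proof}
Let $\nu=\lceil r^{1/n}\rceil$ and $\kappa=1/(8\nu^n)$. Let $N$ be a multiple
of $\nu^{n-1}$, and put $\Lambda=\kappa^{-\nu N}$. Call a quantity
\emph{moderate} if its absolute value is at most $C\Lambda^\alpha$, where
$\alpha$ depends only on $n,q$, and $C$ only on $n,q,r$. For a closed interval
$J$, let $2J$ and $3J$ be its concentric dilations. Write
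$D_j=[-5\sqrt n,5\sqrt n]^j$.

\emph{Nested games.} We answer $N$ queries while shrinking a box, which is
initially $[0,n^{-1/2}]^n\subset B$. A game of level $j$ sees only the first
$j$ coordinates of its queries and of the box. It has $\nu$ rounds if $j<n$.
There is one game of level $n$, with $N/\nu^{n-1}$ rounds. A round of level
$1$ is one query, and a round of level $j\ge2$ is one game of level $j-1$.

Let $J_l$ be the $j$th side of the box at the start of round $l$ of a game of
level $j$. At the end of the round, replace it by an interval $J_{l+1}$ such
that $|J_{l+1}|=\kappa|J_l|$, $3J_{l+1}\subset J_l$, and $3J_{l+1}$ contains
the $j$th coordinate of no query of the round. This is possible because the
round has $\nu^{j-1}$ queries. The $j$th side is shrunk $N/\nu^{j-1}$ times in
total, so its length always satisfies
\begin{equation}\label{length}
|J|\ge n^{-1/2}\Lambda^{-1/\nu^j}.
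\end{equation}
If $\tau$ is the center of $J$, then
\begin{equation}\label{sign}
(t-\tau)(t-t^*)\ge|J|^2/2\qquad\text{for }t\notin2J,\ t^*\in J .
\end{equation}

For a game of level $j<n$, let $J$ be the final $j$th side, and let
\[
\pi(t)=\prod_x(t-x_j)^{q+1},
\]
where $x$ runs over the $\nu^j$ queries of the game. No zero of $\pi$ lies in
$3J$. By (\ref{length}), $1/\pi$ is moderate on $2J$.

\emph{Claim.} A game of level $j<n$ can answer its queries as they arrive, in
such a way that at its end there is a polynomial map $G:\R^j\to\R^j$ with the
following properties.
\begin{itemize}
\item[(a)] The answers are the $q$-jets of $G$ at the queries.
\item[(b)] $G(x)^\T(x-x^*)\ge2^{-j}$ for all $x\in D_j$ with $x_j\notin2J$,
and all $x^*$ in the final box.
\item[(c)] The degree of $G$ is bounded in terms of $n,q,r$, and its
coefficients are moderate.
\end{itemize}

\emph{A smooth map for level $j$.} Let $1\le j\le n$, and assume the claim for
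level $j-1$ if $j\ge2$. Let $\tau_{l+1}$ be the center of $J_{l+1}$. If $j=1$,
put $\Phi_l(x)=A(x_1-\tau_{l+1})$. If $j\ge2$, let $G_l$ and $\pi_l$ belong to
the game played in round $l$, and put
\[
\Phi_l(x)=\big(G_l(x_1,\dots,x_{j-1}),\ A\,\pi_l(x_{j-1})^2(x_j-\tau_{l+1})
\big).
\]
A moderate $A>0$ ensures that
\begin{equation}\label{margin}
\Phi_l(x)^\T(x-x^*)\ge2^{1-j}
\end{equation}
for $x\in D_j$ with $x_j\notin2J_{l+1}$, and for $x^*$ in the box at the end
of round $l$. For $j=1$, this follows from (\ref{sign}). For $j\ge2$, the last
component contributes a nonnegative amount by (\ref{sign}). Where (b) applies
to $G_l$, this proves (\ref{margin}). Elsewhere, both $G_l$ and $1/\pi_l$ are
moderate, so the last component dominates for a moderate $A$.

Let $\beta_1\equiv1$. For $l\ge2$, let $\beta_l$ be a rescaled copy of a fixed
smooth bump, with values in $[0,1]$, equal to one on $2J_l$, and supported in
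$3J_l$. If $j<n$, we make one exception and set $\beta_{\nu+1}\equiv0$. Define
\[
\chi_l=\beta_l-\beta_{l+1}\ge0,\qquad\Phi(x)=\sum_l\chi_l(x_j)\Phi_l(x),
\]
where the sum runs over the rounds of the game. Apart from the exceptional
last round, $\chi_l$ vanishes on $2J_{l+1}$.

We answer each query by the $q$-jet of $\Phi$. This jet is known in time.
Indeed, near a query of round $l$,
\[
\Phi=\sum_{l'<l}\chi_{l'}\Phi_{l'}+\beta_l\Phi_l ,
\]
and only $\Phi_l$ is not yet determined. If $j=1$, it is determined as soon as
the query is seen. If $j\ge2$, its $q$-jet is the answer of the game of level
$j-1$, followed by a zero last component, because of the factor $\pi_l^2$.

\emph{Proof of the claim.} Let $j<n$. Then $\sum_l\chi_l=1$, so
(\ref{margin}) gives $\Phi(x)^\T(x-x^*)\ge2^{1-j}$ for $x$ and $x^*$ as in
(b). Replace each $\chi_l$ by its Hermite interpolant $\tilde\chi_l$ at the
$(q+1)\nu^j$ zeros of $\pi$, counted with multiplicity. Call the resulting
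polynomial map $\tilde\Phi$. It has the same $q$-jets as $\Phi$ at the
queries. By (\ref{length}), the derivatives of $\chi_l$ of order at most
$(q+1)\nu^j$ are moderate. Newton's interpolation formula then shows that
$\tilde\chi_l$ has moderate coefficients, and that $|\chi_l-\tilde\chi_l|$ is
at most a moderate multiple of $|\pi|$. Hence, for $x$ and $x^*$ as in (b) and
a moderate $A_1$,
\[
\tilde\Phi(x)^\T(x-x^*)\ge2^{1-j}-A_1|\pi(x_j)|
\ge2^{-j}-2^jA_1^2\,\pi(x_j)^2 .
\]
Let $\tau$ be the center of $J$. Obtain $G$ by adding
$A_2\,\pi(x_j)^2(x_j-\tau)$ to the last component of $\tilde\Phi$, where
$A_2=2^{j+1}A_1^2/|J|^2$. This does not change the jets at the queries, and
(b) follows from (\ref{sign}). The exponent $\alpha$ increases only from one
level to the next, and not from round to round. So (c) holds, and the claim is
proved.

\emph{The top level.} Let $j=n$, and choose $x^*$ in the final box. By
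(\ref{margin}),
\[
\Phi(x)^\T(x-x^*)\ge2^{1-n}\sum_l\chi_l(x_n)\ge0\qquad(x\in D).
\]
The sum equals one at every query, so $\|\Phi\|\ge2^{1-n}/(6\sqrt n)$ there.
By (\ref{length}) and $r\le\nu^n$, the derivatives of $\chi_l$ of order at
most $r$ are moderate. There are at most $\Lambda$ rounds. Hence all
derivatives of $\Phi$ of order at most $r$ are bounded on $D$ by a number
$C\Lambda^\alpha$, with $\alpha\ge1$, that does not depend on the queries.

Divide all answers given to the method by this number, and set
$F=\Phi/(C\Lambda^\alpha)\in\mathcal F_r$. Then $\|F\|>\eps$ at all $N$
queries, provided that $\alpha\nu N\ln(8\nu^n)\le\ln(1/\eps)-C'$ for a
constant $C'=C'(n,q,r)$. Taking the largest such multiple $N$ of $\nu^{n-1}$
completes the proof.
\end{proof}

\begin{remark}\label{rem:plane}
Take $c=F$ and let $\Psi$ be the identity. For large $r$ and small $\eps$,
Theorem~\ref{thm:equation} with $R=\lfloor r^{2^{1-n}}\rfloor$ solves every
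problem in $\mathcal F_r$ with $O(n^3r^{-2^{1-n}}\ln(1/\eps))$ values of $F$.
For $n=2$, this matches Theorem~\ref{thm:fixed} up to a factor of order
$\ln r$. With all derivatives, the method in the proof of
Theorem~\ref{thm:high} needs only $O((n/r)\ln(1/\eps))$ evaluations on
$\mathcal F_r$. The maps in Theorem~\ref{thm:fixed} need not be gradients, so
this separation is not claimed for convex programs.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have shown that every $C^\infty$ convex program with a nonempty optimal set
inside a known ball can be solved with an R-superlinearly convergent KKT
residual, counted per evaluation of first derivatives. Regularity,
second-order sufficiency and strict complementarity are not needed for this.
For deterministic methods, finite smoothness gives only a linear rate in the
worst case, and we have determined its order when all derivatives are
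available. Two questions remain open. One is the best dependence on $r$ for
convex programs when only derivatives of fixed order are evaluated. The other
is whether a method with a small cost per iteration, such as an arc-search
method, can converge superlinearly under the same assumptions.

\end{document}
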